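\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ed}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pto}{\stackrel p\longrightarrow}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\intr}{int}

\title{Covariates Undo Aliasing: A Necessary and Sufficient Condition for Consistent Amortized Inference in Multistate Transition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amortized Bayesian inference for panel-observed multistate transition models (MSTMs) conditions on tables of transition counts. Its consistency has been proved for discrete covariates and a common visit schedule, assuming that the transition matrices of each stratum determine its generator. That assumption can fail when transitions are reversible.
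We allow arbitrary transition graphs, continuous covariates and irregular visits, and determine exactly when the summary posterior is consistent at almost every parameter. Under reachability and rank conditions, consistency fails if and only if two obstructions occur together. The first is a communicating class of at least three states such that every state leading to it has a direct transition to every other state reachable from it. The second is a covariate value of leverage one whose visit gaps lie on a lattice. In particular, $p+2$ strata in general position for $p\ge1$ covariates give consistency on every graph.
Whenever the criterion gives consistency, the summary posterior also satisfies a Bernstein--von Mises theorem with the full-data Fisher information, at any speed of refinement of the strata. Otherwise it approaches a Gaussian mixture with explicit weights. Both conclusions pass to the neural posterior under a condition on its training loss.
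\end{abstract}

\section{Introduction}

MSTMs describe movement among finitely many states through transition intensities that are usually log-linear in covariates. In panel studies the state is recorded only at visits, so the intensities enter the likelihood through matrix exponentials \citep{kl,jackson}. Different generators can have the same exponential. This phenomenon is called aliasing.

\citet{aim} introduced AIM, which trains a neural posterior on simulated tables of transition counts. Their main theorem states that the posterior given these tables is consistent. It assumes finitely many covariate values, a common schedule, and the absence of aliasing in every stratum. They verify the last assumption for two acyclic graphs. The subsequent likelihood theory of \citet{zhu} allows irregular visits but also assumes identifiability.

Aliasing of Markov chains goes back to \citet{speakman}. Classical results exclude it when visits are frequent relative to the intensities, or under conditions on the eigenvalues \citep{cuthbert,ss,bs}. Following \citet{phillips}, \citet{blevins17} gave a sufficient rank condition involving at least $\lfloor n/2\rfloor$ linear restrictions on an $n\times n$ matrix, and \citet{blevins25} applied it to Markov jump processes. These are sufficient conditions for a single generator. The idea that regressors can restore identification is known for competing risks \citep{hh}, where the source of nonidentifiability is different. On the statistical side, \citet{fmrr} and \citet{lf} prove Gaussian limits for approximate Bayesian computation, and \citet{fkdw} do so for neural posteriors. \citet{jwy} show that neural point estimators become efficient when a growing summary approximates the score. These theories take identification as a hypothesis.

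Our main result, Theorem~\ref{thm:main}, replaces that hypothesis by a necessary and sufficient condition that can be read from the transition graph and the study design. Its central ingredient is that a log-linear relation among strata is incompatible with aliasing, even when each stratum is aliased on its own. We also strengthen consistency to an efficient Bernstein--von Mises theorem, although the counts are not sufficient when covariates or visit gaps are continuous. When consistency fails, we find the limit of the posterior.

Section~2 specifies the model and the summaries. Section~3 contains the theorems, Section~4 applies them to common designs, and Section~5 discusses their limitations. Two technical lemmas are proved in the appendices.

\section{Method}

\subsection{Continuous time multistate model}

Let $\Ed$ be a nonempty set of directed edges between distinct states of $\{1,\dots,S\}$. For $x\in\R^{\Ed}$, let $Q[x]$ be the generator with intensity $e^{x_e}$ on each $e\in\Ed$ and no other transitions. A subject with covariate $z\in\R^p$ has generator
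\[
Q(z;\theta)=Q[x_z(\theta)],\qquad
x_z(\theta)=(\beta_{e,0}+z^\top\beta_e)_{e\in\Ed},
\]
where $\theta=(\beta_{e,0},\beta_e)_{e\in\Ed}\in\R^d$ and $d=(p+1)|\Ed|$. The case $p=0$ is allowed.

The design $V$ of a subject consists of the covariate $Z$, the initial state $X(0)$, and visit times $0=t_0<\dots<t_T$. The number $T\ge1$ may be random but is bounded. Put $\Delta_k=t_k-t_{k-1}$. The law of $V$ is free of $\theta$ and is the law used by the simulator. Throughout, we assume
\begin{equation}\label{eq:moment}
E\{t_Te^{c\|Z\|}\}<\infty\quad\text{for every }c>0,
\end{equation}
which covers Gaussian covariates with bounded follow-up. Given $V$, the process $X$ is a Markov chain with generator $Q(Z;\theta)$. We observe $N$ independent copies of $Y=(V,X(t_1),\dots,X(t_T))$. With respect to the law of $V$ times counting measure, the law $P_\theta$ of $Y$ has density
\[
p_\theta(Y)=\prod_{k=1}^T\{e^{\Delta_kQ(Z;\theta)}\}_{X(t_{k-1}),X(t_k)}.
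\]
Write $\dot\ell_\theta=\nabla_\theta\log p_\theta$ and $I(\theta)=E_\theta\dot\ell_\theta\dot\ell_\theta^\top$.

\subsection{Informative summary statistics}

Fix a Borel subset of $\R^p\times(0,\infty)$ that almost surely contains all pairs $(Z,\Delta_k)$. Let $\mathcal G_1,\mathcal G_2,\dots$ be nested finite Borel partitions of this set, such that the diameter of the cell containing any given point tends to zero. For a cell $g$, define
\[
n^{(g)}_{rs}=\sum_{i=1}^N\sum_{k=1}^{T_i}
\one\{(Z_i,\Delta_{ik})\in g,\ X_i(t_{i,k-1})=r,\ X_i(t_{ik})=s\}.
\]
The summary $S_N$ is any statistic that determines these counts for all $g\in\mathcal G_{m_N}$, where $m_N$ is a deterministic sequence.

With finitely many covariate values and a common schedule, every $\mathcal G_m$ can be the partition into single points. The summary of \citet{aim} is then of this form, and a requirement $m_N\to\infty$ imposes nothing.

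Let $\mathcal F$ be the linear space of functions
\[
F(Y)=\sum_{k=1}^Tf\{Z,\Delta_k,X(t_{k-1}),X(t_k)\}
\]
with $f$ bounded and continuous. Define $F^{(m)}$ by replacing each $(Z,\Delta_k)$ with a fixed representative of its cell in $\mathcal G_m$. For $m\le m_N$, the sum $\sum_iF^{(m)}(Y_i)$ is a function of $S_N$. Finally, define the measures
\[
\mu_r(\cdot)=E_\theta\sum_{k=1}^T\one\{X(t_{k-1})=r,\ (Z,\Delta_k)\in\cdot\}
\]
on $\R^p\times(0,\infty)$. The next lemma is proved in Appendix~\ref{app:reg}.

\begin{lemma}[Information in transition counts]\label{lem:reg}
Let $\Theta\subset\R^d$ be compact.
\begin{enumerate}
\item[(a)] The laws $P_\theta$ are mutually absolutely continuous, so the support of $\mu_r$ is free of $\theta$. The model is differentiable in quadratic mean, and for some $K$,
\[
\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2\le K\|\theta-\theta'\|\qquad(\theta,\theta'\in\Theta).
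\]
\item[(b)] The following are equivalent: $P_\theta=P_{\theta'}$; $E_\theta F=E_{\theta'}F$ for all $F\in\mathcal F$; for each $r$, the $r$th rows of $e^{\Delta Q(z;\theta)}$ and $e^{\Delta Q(z;\theta')}$ agree on the support of $\mu_r$.
\item[(c)] If $v^\top I(\theta)v=0$, then the derivative in direction $v$ of the $r$th row of $e^{\Delta Q(z;\theta)}$ vanishes on the support of $\mu_r$.
\item[(d)] The coordinates of $\dot\ell_\theta$ lie in the $L^2(P_\theta)$ closure of $\mathcal F$. For $F\in\mathcal F$, we have $\sup_{\theta\in\Theta}E_\theta|F^{(m)}-F|^2\to0$.
\end{enumerate}
\end{lemma}

\subsection{Neural posterior approximation}

The parameter space $\Theta$ and the prior density $\varpi$ satisfy the following conditions.
\begin{enumerate}
\item[(C1)] $\Theta\subset\R^d$ is compact, with nonempty interior and Lebesgue-null boundary.
\item[(C2)] $\varpi$ is bounded on $\Theta$, and continuous and positive on $\intr\Theta$.
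\end{enumerate}
Let $\Pi(\cdot\mid S_N)$ be the summary posterior. A conditional density $q_N(\theta\mid S_N)$ is trained by log loss on prior predictive simulations independent of the observed data. Its excess population loss is
\[
\mathcal R_N=\int_\Theta E_\theta\,KL\{\Pi(\cdot\mid S_N)\,\|\,q_N(\cdot\mid S_N)\}\,\varpi(\theta)\,d\theta,
\]
computed with the training sample held fixed.

\section{Theoretical Properties}

We first describe the parameters that produce the same data law. We then derive the limit of the summary posterior and transfer it to the network. ``Almost every'' refers to Lebesgue measure. We repeatedly use the fact that a real-analytic function on a connected open set either vanishes identically or has a null zero set.

\subsection{Population summary identifiability}

By Lemma~\ref{lem:reg}(b,d), the expected counts under $\theta$ and $\theta'$ agree at all levels $m$ exactly when $P_\theta=P_{\theta'}$. We study this relation under two conditions.
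\begin{enumerate}
\item[(R1)] \emph{Reachability.} Given $Z$ and the schedule, $X(0)$ has a fixed support $\mathcal S_0$, and every state is reachable from some state in $\mathcal S_0$. Either $T\ge2$ almost surely, or $\mathcal S_0$ contains all nonabsorbing states.
\item[(R2)] \emph{Full rank.} The support $\mathcal Z$ of $Z$ affinely spans $\R^p$.
\end{enumerate}
Every state is regarded as reachable from itself.

A communicating class $C$ is \emph{saturated} if $|C|\ge3$ and $(r,s)\in\Ed$ whenever $r\ne s$, $C$ is reachable from $r$, and $s$ is reachable from $C$.

A point $b\in\mathcal Z$ is a \emph{pivot} if $\mathcal Z\setminus\{b\}$ does not affinely span $\R^p$. For finite $\mathcal Z$, this says that $b$ has leverage one in the matrix with rows $(1,z^\top)$, $z\in\mathcal Z$. For $p=0$, the single point is a pivot. A pivot is isolated in $\mathcal Z$ and hence is an atom of $Z$. Let $\Lambda_b\subset(0,\infty)$ be the support of $\sum_k\Pr(Z=b,\ k\le T,\ \Delta_k\in\cdot)$. The additive group generated by $\Lambda_b$ is either dense in $\R$ or equal to $\tau_b\mathbb Z$ for some $\tau_b>0$. In the second case we call $b$ a \emph{periodic pivot}.

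\paragraph{Spectral preliminaries.}
The spectrum of $Q=Q[x]$ is the union of the spectra of the diagonal blocks of its communicating classes. Zero is a semisimple eigenvalue, occurring once for each of the $c$ closed classes. By Gershgorin's theorem, a generator has no other eigenvalue on the imaginary axis. Call $x$ \emph{simple} if the nonzero eigenvalues $\lambda_1,\dots,\lambda_{S-c}$ are distinct. Each then belongs to one class, and we denote its spectral projection by $\Gamma_j$.

Simple points form an open set of full measure. To see this, choose a root in each closed class. For each other state, keep the first edge of a shortest path to the set of roots. Give the retained edges distinct positive intensities and all other edges intensity zero. This generator is triangular after reordering and has $S-c$ distinct nonzero eigenvalues. Hence the discriminant of $\xi^{-c}\det(\xi\Id-Q)$ is a nonzero polynomial in the intensities.

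Call $Q$ \emph{nonresonant at $\Delta$} if no two eigenvalues differ by a nonzero integer multiple of $2\pi i/\Delta$. This condition is open. It holds for almost every $x$, because moving along $x+\R\one$ rescales $Q$, so each such line has countably many exceptions. At a nonresonant $Q$, the function $\xi\mapsto e^{\Delta\xi}$ is injective near the spectrum, with a holomorphic inverse $\psi$. Thus
\begin{equation}\label{eq:log}
A=\psi(e^{\Delta A})\quad\text{for all matrices $A$ near $Q$.}
\end{equation}
In particular, $Q$ is a polynomial in $e^{\Delta Q}$, and $A\mapsto e^{\Delta A}$ has an injective derivative at $Q$.

Let $W=W(r,s)$ be the set of states on walks from $r$ to $s$. It is a union of classes, at most one of which is closed. The principal submatrix $Q_W$ therefore has distinct eigenvalues when $x$ is simple. Since $(Q^l)_{rs}=(Q_W^l)_{rs}$ for all $l$, the $(r,s)$ entries of the resolvents, and hence of the spectral projections, agree. Consequently
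\begin{equation}\label{eq:support}
(\Gamma_j)_{rs}=0\quad\text{unless the class of $\lambda_j$ is contained in $W(r,s)$.}
\end{equation}
Appendix~\ref{app:proj} proves that there are almost no further relations.

\begin{lemma}[Relations among projections]\label{lem:proj}
For almost every $x$, the following holds for all $r,s$ with $W=W(r,s)\ne\emptyset$ and all integer vectors $(k_j)$. If $\sum_jk_j(\Gamma_j)_{rs}=0$, then all eigenvalues of $Q_W$ have the same coefficient, where a zero eigenvalue is given coefficient $0$. Moreover, $(\Gamma_j)_{rs}\ne0$ whenever $\lambda_j$ is an eigenvalue of $Q_W$.
\end{lemma}

An \emph{alias map at lag $\Delta$} is a real-analytic map $f$, from a connected open subset of $\R^\Ed$ into $\R^\Ed$, such that $e^{\Delta Q[f(x)]}=e^{\Delta Q[x]}$. The representation \eqref{eq:alias} below is classical \citep{phillips,ss}. The additional content of the lemma is which classes can contribute to it.

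\begin{lemma}[Aliases within one stratum]\label{lem:one}
Fix $\Delta>0$. There is a countable family $\mathcal H_\Delta$ of alias maps such that, for almost every $x$, the equation $e^{\Delta Q[x']}=e^{\Delta Q[x]}$ has finitely many solutions, each of the form $x'=f(x)$ with $f\in\mathcal H_\Delta$. Each solution satisfies
\begin{equation}\label{eq:alias}
Q[x']=Q[x]+\frac{2\pi i}{\Delta}\sum_jk_j\Gamma_j,
\end{equation}
where the integers $k_j$ vanish outside saturated classes. If a saturated class exists, there is an alias map at lag $\Delta$ with nonempty domain and no fixed point.
\end{lemma}

\begin{proof}
Take $x$ simple, nonresonant at $\Delta$, and as in Lemma~\ref{lem:proj}. Write $Q=Q[x]$ and $Q'=Q[x']$. By \eqref{eq:log}, $Q'$ commutes with $Q$ and preserves its eigenspaces. On $\ker Q$ we have $e^{\Delta Q'}=\Id$. There $Q'$ is diagonalizable with imaginary eigenvalues, so it vanishes. On the eigenline of $\lambda_j$, it acts as $\lambda_j+2\pi ik_j/\Delta$. This proves \eqref{eq:alias}. Because $Q'$ is real, $k_j$ changes sign under conjugation of $\lambda_j$. Taking determinants gives $\tr Q'=\tr Q$. The eigenvalues of $Q'$ thus have modulus at most $2|\tr Q|$, which leaves finitely many vectors $k$.

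Let $C$ be a class that is not saturated. If $|C|\le2$, its eigenvalues are real, so their coefficients vanish. Otherwise there is a pair $(r,s)\notin\Ed$ with $r\ne s$ and $C\subset W(r,s)$. Since $(Q'-Q)_{rs}=0$, Lemma~\ref{lem:proj} shows that the coefficients are constant on the spectrum of $Q_W$. The sign change under conjugation forces this constant to be zero.

Cover the simple points by countably many balls on which the eigenvalues and projections are analytic. Fix a ball and a vector $k$ that changes sign under conjugation and vanishes outside saturated classes. The right side of \eqref{eq:alias} is real and has zero row sums. By \eqref{eq:support}, its off-diagonal support is in $\Ed$. On each component of the open set where its entries on $\Ed$ are positive, their logarithms define an alias map. These maps form $\mathcal H_\Delta$.

Finally, let $C$ be saturated. Unit intensities on a directed triangle in $C$, and zero intensities elsewhere, give the eigenvalues $(-3\pm i\sqrt3)/2$. A small perturbation gives a simple $x$ with a nonreal eigenvalue in $C$. Assign coefficients $1$ and $-1$ to this eigenvalue and its conjugate, and $0$ to the others. Rescaling $Q[x]$ leaves the projections unchanged. After a sufficiently large rescaling, the right side of \eqref{eq:alias} is therefore positive on $\Ed$. It defines the required map nearby.
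\end{proof}

The next lemma is the reason that covariates remove aliasing.

\begin{lemma}[Rigidity under a log-linear relation]\label{lem:rigid}
Let $l\ge2$, let $a_1,\dots,a_l$ be nonzero real numbers, and let $f_0,\dots,f_l$ be alias maps, possibly at different lags. Suppose that
\[
f_0\Bigl(\sum_{j=1}^la_jx_j\Bigr)=\sum_{j=1}^la_jf_j(x_j)
\]
on a nonempty open set of $(x_1,\dots,x_l)$. Then $f_1,\dots,f_l$ are identity maps.
\end{lemma}

\begin{proof}
This is a Pexider equation. Differentiating in $x_j$ gives $Df_j(x_j)=Df_0(\sum_ia_ix_i)$. Hence $Df_1(x_1)=\dots=Df_l(x_l)$. The arguments vary independently, so each $f_j$, $j\ge1$, is affine.

Let $f$ be an affine alias map at lag $\Delta$. Both sides of $e^{\Delta Q[f(x)]}=e^{\Delta Q[x]}$ are analytic on $\R^\Ed$, so the identity holds everywhere. Determinants give
\[
\sum_{e\in\Ed}e^{f(x)_e}=\sum_{e\in\Ed}e^{x_e}.
\]
Exponentials of distinct linear forms are linearly independent. Each of the $|\Ed|$ distinct terms on the right must therefore match exactly one of the $|\Ed|$ terms on the left. Thus $f$ permutes the coordinates. When all coordinates of $x$ are sufficiently negative, $\Delta Q[x]$ and $\Delta Q[f(x)]$ both lie in a neighborhood of zero on which the matrix exponential is injective. So $f(x)=x$ on an open set, and hence everywhere.
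\end{proof}

For $\theta_0\in\Theta$, put $A(\theta_0)=\{\theta\in\Theta:P_\theta=P_{\theta_0}\}$. Call $\theta_0$ \emph{regular} if $A(\theta_0)=\{\theta_0,\dots,\theta_J\}$ is a finite subset of $\intr\Theta$, $I(\theta_0)$ is nonsingular, and each $\dot\ell_{\theta_j}$ is an invertible linear transformation of $\dot\ell_{\theta_0}$.

\begin{lemma}[Population identifiability]\label{lem:id}
Assume (R1) and (R2). For almost every $\theta\in\R^d$ and every $\theta'\in\R^d$, we have $P_{\theta'}=P_\theta$ if and only if
\begin{equation}\label{eq:fibre}
\begin{aligned}
e^{\tau_bQ(b;\theta')}&=e^{\tau_bQ(b;\theta)}&&\text{at every periodic pivot }b,\\
Q(z;\theta')&=Q(z;\theta)&&\text{at every other }z\in\mathcal Z.
\end{aligned}
\end{equation}
Moreover, almost every $\theta_0\in\Theta$ is regular.
\end{lemma}

\begin{proof}
Condition \eqref{eq:fibre} makes the conditional laws given $V$ agree almost surely. It is therefore sufficient for every $\theta$. We prove necessity, and then regularity.

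\emph{Step 1: coordinates.} Let $\mathcal D$ be the support of $(Z,\Delta_T)$ in $\R^p\times(0,\infty)$. By (R1), given $Z$ and the schedule, every nonabsorbing state has positive probability at time $t_{T-1}$. Its measure $\mu_r$ thus has support containing $\mathcal D$. Rows of absorbing states are free of $\theta$. By Lemma~\ref{lem:reg}(b), $P_{\theta'}=P_\theta$ implies
\begin{equation}\label{eq:full}
e^{\Delta Q(z;\theta')}=e^{\Delta Q(z;\theta)}\qquad\text{for all }(z,\Delta)\in\mathcal D.
\end{equation}
The projection $\mathcal Z'$ of $\mathcal D$ is dense in $\mathcal Z$, so it contains an affine basis $B$ of $\R^p$. For $z\in\mathcal Z'$, fix $\Delta(z)$ with $(z,\Delta(z))\in\mathcal D$.

The map $\theta\mapsto(x_b(\theta))_{b\in B}$ is a linear bijection. Every pivot belongs to $B$. If $b$ is a pivot, all other points of $\mathcal Z$ lie in the affine hull of $B\setminus\{b\}$, so their barycentric coordinate at $b$ is zero. Each map $\theta\mapsto x_z(\theta)$ is linear and onto. We may therefore assume that, for the finitely many $z$ and lags used below, $x_z(\theta)$ is simple, nonresonant, and as in Lemmas~\ref{lem:proj} and~\ref{lem:one}.

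\emph{Step 2: points that are not pivots.} Suppose $b\in B$ is not a pivot. Some point of $\mathcal Z\setminus\{b\}$ has a nonzero barycentric coordinate at $b$. By density, so does some $z\in\mathcal Z'\setminus\{b\}$. Write $z=\sum_{j=1}^la_jb_j$, keeping only nonzero barycentric coordinates, with $b_1=b$. Then $l\ge2$, and $x_z=\sum_ja_jx_{b_j}$ at every parameter.

For each choice of $f_0\in\mathcal H_{\Delta(z)}$ and $f_j\in\mathcal H_{\Delta(b_j)}$, the function
\[
\theta\longmapsto f_0\{x_z(\theta)\}-\sum_{j=1}^la_jf_j\{x_{b_j}(\theta)\}
\]
is analytic on its open domain. Discard its zeros on every component where it does not vanish identically. This removes countably many null sets.

Let $\theta$ be a remaining point, and suppose $P_{\theta'}=P_\theta$. By \eqref{eq:full} and Lemma~\ref{lem:one}, some choice of maps satisfies $x_z(\theta')=f_0\{x_z(\theta)\}$ and $x_{b_j}(\theta')=f_j\{x_{b_j}(\theta)\}$. The corresponding function vanishes at $\theta$, and hence near $\theta$. Lemma~\ref{lem:rigid} gives $x_b(\theta')=x_b(\theta)$. By Step~1, this equality extends to every point of $\mathcal Z$ that is not a pivot.

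\emph{Step 3: pivots.} Let $b$ be a pivot, $Q=Q(b;\theta)$ and $Q'=Q(b;\theta')$. By \eqref{eq:full} and \eqref{eq:alias}, $Q'=Q+\sum_j\delta_j\Gamma_j$ for some numbers $\delta_j$. A state $r\in\mathcal S_0$ has positive conditional probability at every visit. Hence the $r$th rows of $e^{tQ'}$ and $e^{tQ}$ agree for $t\in\Lambda_b$. Multiplication on the right by $\Gamma_j$ gives
\[
(e^{t\delta_j}-1)(\Gamma_j)_{rs}=0\qquad\text{for all }s.
\]
Choose $s$ in the class of $\lambda_j$, and $r\in\mathcal S_0$ from which $s$ is reachable. Lemma~\ref{lem:proj} gives $e^{t\delta_j}=1$ on $\Lambda_b$, and hence on the group it generates. If that group is dense, then $Q'=Q$. Otherwise $e^{\tau_bQ'}=e^{\tau_bQ}$. This proves \eqref{eq:fibre}.

\emph{Step 4: regularity.} Suppose $v^\top I(\theta)v=0$. By Lemma~\ref{lem:reg}(c), the derivative of $e^{\Delta(b)Q(b;\theta)}$ in direction $v$ vanishes for all $b\in B$. By \eqref{eq:log}, $x_b(v)=0$ for all $b\in B$, so $v=0$.

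By \eqref{eq:fibre} and Lemma~\ref{lem:one}, only finitely many $\theta'$ satisfy $P_{\theta'}=P_\theta$. Each has the form $\Phi(\theta)$, where $\Phi$ applies a member of $\mathcal H_{\tau_b}$ to the coordinate $x_b$ at each periodic pivot and fixes the other coordinates. There are countably many such maps. Each satisfies $P_{\Phi(\vartheta)}=P_\vartheta$ throughout its domain, by the sufficiency of \eqref{eq:fibre}. Differentiation gives
\[
\dot\ell_\theta=D\Phi(\theta)^\top\dot\ell_{\Phi(\theta)}.
\]
Since $I(\theta)$ is nonsingular, $D\Phi(\theta)$ is invertible. By the inverse function theorem, the set where $D\Phi$ is invertible and $\Phi\in\partial\Theta$ is null. Discarding these sets and $\partial\Theta$ completes the proof.
\end{proof}

With continuous covariates, identification can also be checked at a given parameter.

\begin{lemma}[An explicit criterion on any graph]\label{lem:explicit}
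Assume (R1) and $p\ge1$. Suppose that the support of $(Z,\Delta_T)$ contains $O\times\{\Delta\}$ for some nonempty open $O\subset\R^p$. Suppose that $\beta_e+\beta_{e'}\ne0$ for all $e,e'\in\Ed$, including $e=e'$, and that $Q(z;\theta)$ is nonresonant at $\Delta$ for at least one $z\in\R^p$. Then $I(\theta)$ is nonsingular, and $P_{\theta'}=P_\theta$ implies $\theta'=\theta$.
\end{lemma}

\begin{proof}
Suppose $P_{\theta'}=P_\theta$. At lag $\Delta$, identity \eqref{eq:full} extends analytically to all $z\in\R^p$. Hence $\tr Q(z;\theta')=\tr Q(z;\theta)$. Linear independence of exponentials and positivity of the intensities show that every slope vector of $\theta'$ is a slope vector of $\theta$.

Put $D(z)=Q(z;\theta')-Q(z;\theta)$. On a ball where $Q(z;\theta)$ is nonresonant, the two generators commute, so $e^{\Delta D(z)}=\Id$. There $D(z)$ is diagonalizable with eigenvalues in $(2\pi i/\Delta)\mathbb Z$. The continuous function $\tr D(z)^2$ takes values in a discrete set and is therefore constant on the ball. It is also a linear combination of the functions $\exp\{z^\top(\beta_e+\beta_{e'})\}$, none of which is constant. It must be zero. Hence $D(z)=0$ on the ball, and $\theta'=\theta$.

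If $v^\top I(\theta)v=0$, the derivative of $e^{\Delta Q(z;\theta)}$ in direction $v$ vanishes on $O$, and hence on $\R^p$. By \eqref{eq:log}, $x_z(v)=0$ on the same ball, so $v=0$.
\end{proof}

\begin{remark}\label{rem:nine}
Exceptional parameters exist even with a continuous covariate that affects every transition. Let $\Sigma$ be the $3\times3$ cyclic shift, let $u,v\in\R^3$ be orthonormal and orthogonal to $\one$, and let $c>2\pi$. On nine states, put
\begin{align*}
Q(z)&=c\{e^z\one\one^\top\otimes\Sigma+e^{-z}\one\one^\top\otimes\Sigma^{-1}-3(e^z+e^{-z})\Id\},\\
D(z)&=e^zuv^\top\otimes\Sigma-e^{-z}vu^\top\otimes\Sigma^{-1}.
\end{align*}
Then $QD=DQ$ and $D^3=-D$, so $e^{Q+2\pi D}=e^Q$ for all $z$. Both $Q$ and $Q+2\pi D$ are log-linear generators on the same graph, with slopes $\pm1$. This graph has no saturated class. Thus ``almost every'' cannot be replaced by ``every'' in Lemma~\ref{lem:id} or Theorem~\ref{thm:main}(i). Nor can the slope condition in Lemma~\ref{lem:explicit} be weakened to $\beta_e\ne0$, since $Q(0)$ is symmetric and hence nonresonant.
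\end{remark}

\subsection{Summary posterior consistency}

Fix $\theta_0\in\intr\Theta$, write $E_0=E_{\theta_0}$, and let $\rho(\theta)$ be the distance from $\theta$ to $A(\theta_0)$. Limits in probability are under $\theta_0$. For regular $\theta_0$, define $I_j=I(\theta_j)$ and
\[
\zeta_{N,j}=\frac1{\sqrt N}\sum_{i=1}^N\dot\ell_{\theta_j}(Y_i),\qquad
w_j=\frac{\varpi(\theta_j)(\det I_j)^{-1/2}}{\sum_{l=0}^J\varpi(\theta_l)(\det I_l)^{-1/2}}.
\]

\begin{theorem}[Limit of the summary posterior]\label{thm:limit}
Assume (C1) and (C2).
\begin{enumerate}
\item[(a)] If $m_N\to\infty$, then $\Pi(\rho\ge\varepsilon\mid S_N)\pto0$ for every $\varepsilon>0$. If $Z$ and $t_T$ are bounded, it suffices that $m_N\ge m^*$, for a finite $m^*$ that does not depend on $\theta_0$.
\item[(b)] If $\theta_0$ is regular, there is a finite $m_0=m_0(\theta_0)$ such that $\Pi(\rho\ge R_N/\sqrt N\mid S_N)\pto0$ whenever $m_N\ge m_0$ and $R_N\to\infty$.
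\item[(c)] If $\theta_0$ is regular and $m_N\to\infty$, then
\[
\Bigl\|\Pi(\cdot\mid S_N)-\sum_{j=0}^Jw_j\,
\mathcal N\bigl(\theta_j+N^{-1/2}I_j^{-1}\zeta_{N,j},\ N^{-1}I_j^{-1}\bigr)\Bigr\|_\TV\pto0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We follow Le Cam's argument by tests and local asymptotic normality \citep[Chapter~10]{vdv}, with all tests built from the counts.

\emph{Step 1: a testing bound.} Fix $\eta>0$. For large $N$, the ball of radius $\eta/\sqrt N$ about $\theta_0$ has prior mass at least $C^{-1}\eta^dN^{-d/2}$. On this ball, $\|P_\theta^N-P_{\theta_0}^N\|_\TV\le K\eta$, by Lemma~\ref{lem:reg}(a) and subadditivity of squared Hellinger distance. Thus every statistic $0\le u\le1$ satisfies
\begin{equation}\label{eq:change}
E_0u\le K\eta+C\eta^{-d}N^{d/2}\int_\Theta E_\theta u\ \varpi(\theta)\,d\theta.
\end{equation}
Suppose that $G$ is a fixed bounded vector function of $Y$, that its sample mean $\bar G$ is determined by $S_N$, and that for some $c>0$,
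\begin{equation}\label{eq:sep}
\|E_\theta G-E_0G\|\ge c\rho(\theta)\qquad\text{whenever }\theta\in\Theta,\ \rho(\theta)\ge\varepsilon.
\end{equation}
Let $\phi=\one\{\|\bar G-E_0G\|>c\varepsilon/2\}$. Hoeffding's inequality gives
\begin{equation}\label{eq:test}
E_0\phi\le Ce^{-c'N\varepsilon^2},\qquad
E_\theta(1-\phi)\le Ce^{-c'N\rho(\theta)^2}\quad\text{if }\rho(\theta)\ge\varepsilon,
\end{equation}
with constants depending only on $G$ and $c$. Apply \eqref{eq:change} to $u=(1-\phi)\Pi(\rho\ge\varepsilon\mid S_N)$. Since $\phi$ is a function of $S_N$, the integral in \eqref{eq:change} equals $\int_{\rho\ge\varepsilon}E_\theta(1-\phi)\varpi(\theta)d\theta$. Therefore
\begin{equation}\label{eq:mass}
E_0\Pi(\rho\ge\varepsilon\mid S_N)\le Ce^{-c'N\varepsilon^2}+K\eta
+C\eta^{-d}N^{d/2}\int_{\rho\ge\varepsilon}e^{-c'N\rho(\theta)^2}\varpi(\theta)\,d\theta.
\end{equation}

\emph{Step 2: proof of (a).} By Lemma~\ref{lem:reg}(b), continuity and compactness, there is a finite vector $F$ with coordinates in $\mathcal F$ for which $\|E_\theta F-E_0F\|$ is bounded away from zero on $\{\rho\ge\varepsilon\}$. By Lemma~\ref{lem:reg}(d), $G=F^{(m)}$ satisfies \eqref{eq:sep} for a sufficiently large $m$. Let $N\to\infty$ and then $\eta\to0$ in \eqref{eq:mass}.

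If $Z$ and $t_T$ are bounded, the expected counts extend to entire functions of $\theta\in\mathbb C^d$. The pairs $(\theta,\theta')$ with equal expected counts at level $m$ form a decreasing sequence of complex analytic sets. Such a sequence is eventually constant on any compact set \citep[Section~5.7]{chirka}. Hence, for some $m^*$, equality of the expected counts at level $m^*$ implies $P_\theta=P_{\theta'}$ on $\Theta\times\Theta$. By compactness, the vector $G$ of one subject's counts at that level satisfies \eqref{eq:sep}.

\emph{Step 3: proof of (b).} Choose a vector $F_j$ with coordinates in $\mathcal F$ that is close to $\dot\ell_{\theta_j}$ in $L^2(P_{\theta_0})$. By differentiability in quadratic mean, $\theta\mapsto E_\theta F_j$ has derivative $E_0F_j\dot\ell_{\theta_j}^\top$ at $\theta_j$. This matrix is close to $I_j$ and is therefore invertible. Concatenate the $F_j$ with a vector from Step~2 that separates the parameters outside small neighborhoods of the $\theta_j$. The resulting $F$ satisfies $\|E_\theta F-E_0F\|\ge2c\rho(\theta)$ on all of $\Theta$, for some $c>0$.

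Comparing $\theta$ with the nearest $\theta_j$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:reg}(a) give
\[
\|(E_\theta-E_0)(F^{(m)}-F)\|\le2K\rho(\theta)\sup_{\vartheta\in\Theta}\bigl(E_\vartheta\|F^{(m)}-F\|^2\bigr)^{1/2}.
\]
For some $m_0$, the function $G=F^{(m_0)}$ thus satisfies \eqref{eq:sep} for every $\varepsilon>0$, with the same $c$. Taking $\varepsilon=R/\sqrt N$ in \eqref{eq:mass} yields
\[
\limsup_NE_0\Pi(\rho\ge R/\sqrt N\mid S_N)
\le Ce^{-c'R^2}+K\eta+C\eta^{-d}\int_{\|h\|\ge R}e^{-c'\|h\|^2}dh.
\]
Letting $R\to\infty$ and then $\eta\to0$ gives
\begin{equation}\label{eq:tight}
\lim_{R\to\infty}\limsup_NE_0\Pi(\rho\ge R/\sqrt N\mid S_N)=0,
\end{equation}
which proves (b).

\emph{Step 4: proof of (c).} Put $\tilde\zeta_{N,j}=E_0(\zeta_{N,j}\mid S_N)$. Let $F$ be a $d$-vector with coordinates in $\mathcal F$. For $m\le m_N$, the statistic $N^{-1/2}\sum_i\{F^{(m)}(Y_i)-E_0F^{(m)}\}$ is a function of $S_N$. Hence
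\[
E_0\|\tilde\zeta_{N,j}-\zeta_{N,j}\|^2\le E_0\|F^{(m)}-\dot\ell_{\theta_j}\|^2.
\]
By Lemma~\ref{lem:reg}(d), the left side tends to zero.

Let $L_{N,j}(h)$ be the full-data likelihood ratio of $\theta_j+h/\sqrt N$ to $\theta_0$. The summary likelihood ratio is $E_0\{L_{N,j}(h)\mid S_N\}$. Since $P_{\theta_j}=P_{\theta_0}$, differentiability in quadratic mean gives
\[
\log L_{N,j}(h)=h^\top\zeta_{N,j}-\tfrac12h^\top I_jh+o_p(1)
\]
for each $h$ \citep[Theorem~7.2]{vdv}. These ratios and their limit in distribution have mean one, so the ratios are uniformly integrable.

Let $\tilde L_{N,j}(h)=\exp(h^\top\tilde\zeta_{N,j}-h^\top I_jh/2)$ and $\Omega_N=\{\|\tilde\zeta_{N,j}\|\le a\}$. Both are determined by $S_N$. Conditional Jensen's inequality gives
\[
E_0\one_{\Omega_N}\bigl|E_0\{L_{N,j}(h)\mid S_N\}-\tilde L_{N,j}(h)\bigr|
\le E_0\one_{\Omega_N}|L_{N,j}(h)-\tilde L_{N,j}(h)|\longrightarrow0.
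\]
For $\|h\|\le R$, the right side is at most $1+e^{aR}$, so we may integrate in $h$. Letting $a\to\infty$ and using continuity of the prior, we obtain
\[
\sum_j\int_{\|h\|<R}\Bigl|\varpi(\theta_j+h/\sqrt N)E_0\{L_{N,j}(h)\mid S_N\}
-\varpi(\theta_j)e^{h^\top\zeta_{N,j}-h^\top I_jh/2}\Bigr|\,dh\pto0.
\]
The integral of the second term is bounded away from zero in probability. The normalized versions of the two terms therefore merge in total variation. The first is the posterior conditioned on $\{\rho<R/\sqrt N\}$, in local coordinates.

Over all of $\R^d$, the second term is the density of $\mathcal N(I_j^{-1}\zeta_{N,j},I_j^{-1})$ multiplied by
\[
(2\pi)^{d/2}\varpi(\theta_j)(\det I_j)^{-1/2}\exp\bigl(\tfrac12\zeta_{N,j}^\top I_j^{-1}\zeta_{N,j}\bigr).
\]
The exponential factor is the same for all $j$, because the scores are invertible linear transformations of each other. The weights are therefore $w_j$. Finally, \eqref{eq:tight} and tightness of the $\zeta_{N,j}$ remove the truncation as $R\to\infty$.
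\end{proof}

\begin{remark}
Theorem~\ref{thm:limit} uses neither (R1) nor (R2), and part (a) uses (C2) only near $\theta_0$. If the population summary is injective, then $A(\theta_0)=\{\theta_0\}$. Part (a) then recovers Theorem~1 of \citet{aim}.
\end{remark}

We can now prove the main result.

\begin{theorem}[Necessary and sufficient condition for consistency]\label{thm:main}
Assume (R1), (R2), (C1) and (C2), and let $m_N\to\infty$ at any speed.
\begin{enumerate}
\item[(i)] Suppose that the graph has no saturated class, or that the design has no periodic pivot. Then, for almost every $\theta_0\in\Theta$,
\begin{equation}\label{eq:bvm}
\bigl\|\Pi(\cdot\mid S_N)-\mathcal N\bigl(\theta_0+N^{-1/2}I(\theta_0)^{-1}\zeta_{N,0},\ N^{-1}I(\theta_0)^{-1}\bigr)\bigr\|_\TV\pto0.
\end{equation}
\item[(ii)] Suppose that the graph has a saturated class and the design has a periodic pivot. There are a nonempty open set $U$ and a bounded set $U'\supset U$ such that the following holds whenever $U'\subset\intr\Theta$. For almost every $\theta_0\in U$ and all sufficiently small $\varepsilon>0$,
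\[
\Pi(\|\theta-\theta_0\|<\varepsilon\mid S_N)\pto w_0<1.
\]
Moreover, no estimator, even one using the full data, is consistent at almost every point of $\Theta$.
\end{enumerate}
The limit \eqref{eq:bvm} also holds at every $\theta_0\in\intr\Theta$ to which Lemma~\ref{lem:explicit} applies.
\end{theorem}

\begin{proof}
In case (i), Lemmas~\ref{lem:one} and~\ref{lem:id} show that almost every $\theta_0$ is regular with $J=0$. The same is true of an interior point covered by Lemma~\ref{lem:explicit}. Theorem~\ref{thm:limit}(c) gives \eqref{eq:bvm}.

In case (ii), let $b$ be a periodic pivot. Lemma~\ref{lem:one} supplies an alias map at lag $\tau_b$ without fixed points. In the coordinates used for Lemma~\ref{lem:id}, let $\Phi$ apply this map to $x_b$ and fix the other coordinates. Then $\Phi(\theta)\ne\theta$ and $P_{\Phi(\theta)}=P_\theta$. Let $U$ be an open ball whose closure lies in the domain of $\Phi$, and put $U'=U\cup\Phi(U)$. Almost every $\theta_0\in U$ is regular with $J\ge1$, so Theorem~\ref{thm:limit}(c) gives the stated limit.

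Suppose an estimator were consistent outside a null set $\mathcal A\subset\Theta$. As in Step~4 of Lemma~\ref{lem:id}, $D\Phi$ is invertible almost everywhere. Hence some $\theta\in U$ has both $\theta\notin\mathcal A$ and $\Phi(\theta)\notin\mathcal A$. The estimator would then have two different limits under the same law.
\end{proof}

\begin{remark}
The full data are an admissible choice of $S_N$. Under \eqref{eq:bvm}, the count-based posterior and the full-data posterior therefore merge in total variation. Since $\zeta_{N,0}\Rightarrow\mathcal N(0,I(\theta_0))$, equal-tailed credible intervals for each coefficient have asymptotically nominal coverage and efficient length.
\end{remark}

\subsection{Neural posterior consistency}

The neural consistency theorem of \citet{aim} assumes accuracy of the network at the observed summaries, and \citet{fkdw} assume accuracy at their limit. Inequality \eqref{eq:change} gives a condition on the population training loss instead.

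\begin{theorem}[Transfer to the neural posterior]\label{thm:neural}
Assume (C1) and (C2). If $N^{d/2}\mathcal R_N\to0$ in probability, then for every $\theta_0\in\intr\Theta$,
\[
\|q_N(\cdot\mid S_N)-\Pi(\cdot\mid S_N)\|_\TV\pto0.
\]
Theorems~\ref{thm:limit} and~\ref{thm:main} then hold with $q_N$ in place of $\Pi$. Conversely, if $\theta_0$ is regular and $m_N\to\infty$, there are conditional densities with $\mathcal R_N=O(N^{-d/2})$ that do not concentrate on $A(\theta_0)$.
\end{theorem}

\begin{proof}
Condition on the training sample and apply \eqref{eq:change} to the squared total variation distance. By Pinsker's inequality, its conditional expectation is at most $K\eta+C\eta^{-d}N^{d/2}\mathcal R_N$. Let $N\to\infty$ and then $\eta\to0$.

For the converse, take the test $\phi$ built from $G=F^{(m_0)}$ in the proof of Theorem~\ref{thm:limit}, with $\varepsilon=R/\sqrt N$. Choose $R$ so that $E_0\phi\le1/2$. Let $q_N$ be the posterior density when $\phi=1$, and the average of the posterior and prior densities when $\phi=0$. The divergence is at most $(1-\phi)\log2$. By \eqref{eq:test}, the prior predictive probability of $\{\phi=0\}$ is $O(N^{-d/2})$, and so is $\mathcal R_N$. Yet under $\theta_0$ we have $q_N\ge\varpi/2$ with probability at least $1/2$.
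\end{proof}

\subsection{Posterior mean consistency}

\begin{theorem}[Limit of the posterior mean]
Assume (C1) and (C2). Let $\theta_0$ be regular, $m_N\to\infty$, and $N^{d/2}\mathcal R_N\to0$ in probability. Then
\[
\hat\theta_N=\int_\Theta\theta\,q_N(\theta\mid S_N)\,d\theta\pto\sum_{j=0}^Jw_j\theta_j.
\]
In case (i) of Theorem~\ref{thm:main}, $\hat\theta_N$ is consistent almost everywhere. In case (ii), it is inconsistent on a set of positive measure.
\end{theorem}

\begin{proof}
The function $\theta\one_\Theta(\theta)$ is bounded, and it is continuous at each $\theta_j$. The limit follows from Theorems~\ref{thm:limit}(c) and~\ref{thm:neural}. The last two statements follow from Theorem~\ref{thm:main}.
\end{proof}

\section{Application}

We apply the criterion to three scenarios, assuming (R1) and (R2) in each.

\paragraph{Scenario A: The graph removes aliasing.}
There is no saturated class in an acyclic graph, or in a graph whose classes of size at least three each lack an internal edge. An example is the reversible graph for cardiac allograft vasculopathy used by \citet{zhu}, with $1\leftrightarrow2\leftrightarrow3$ and death possible from each living state. For these graphs, \eqref{eq:bvm} holds almost everywhere under any design.

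\paragraph{Scenario B: The covariates remove aliasing.}
Add $1\to3$ and $3\to1$ to that graph, and observe it yearly. The class $\{1,2,3\}$ is now saturated. With one binary covariate, both strata are periodic pivots. Consistency then fails on a sufficiently large $\Theta$, however many yearly visits are made.

Adding a second binary covariate, without interaction and with all four strata present, removes every pivot and gives \eqref{eq:bvm}. So does using a single numerical covariate with three values. In general, take $p\ge1$ and a common lattice schedule. With $p+1$ strata, every stratum is a periodic pivot. With $p+2$ strata in general position, there is no pivot. Thus $p+2$ is the smallest number of strata that gives almost-everywhere consistency for every graph and every $\Theta$.

\paragraph{Scenario C: Gaussian covariates.}
The covariate simulations of \citet{aim} use two standard normal covariates and so fall outside their theorem. The slope vectors are $(0.5,-0.3)$, $(0.4,0.2)$, $(-0.5,0.6)$ and, in the four-state model, $(0.2,0.5)$. None is zero, no two sum to zero, and the generators have real eigenvalues. Lemma~\ref{lem:explicit} applies. Hence \eqref{eq:bvm} holds at these particular parameters, provided they are interior to $\Theta$ and the strata are refined as $N$ grows.

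\section{Discussion}

Consistency of amortized inference for MSTMs does not require each stratum to identify its own generator. At almost every parameter, aliasing survives only in a saturated class, and only at a covariate value that has leverage one and is visited on a lattice. In every other model covered by (R1) and (R2), refined transition counts give the same first-order inference as the full panel.

The results have several limitations. First, Remark~\ref{rem:nine} shows that an exceptional null set is unavoidable, and we claim no uniformity near it. The failure in Theorem~\ref{thm:main}(ii) also requires intensities that are large relative to the visit frequency, so a tight prior can exclude it. Second, we show that sufficiently fine strata work for continuous covariates, but we do not decide whether a prescribed median split does. Third, the simulator must use the correct design law, and visit times may not depend on the evolving state. Finally, Theorem~\ref{thm:neural} specifies a sufficient training accuracy but does not bound the number of simulations that a given architecture needs to reach it.

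\appendix
\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Write $P_{rs}=\{e^{\Delta Q(z;\theta)}\}_{rs}$.

(a) We have $P_{rs}>0$ exactly when $s$ is reachable from $r$. The zero set of $p_\theta$ is thus free of $\theta$, and $\sqrt{p_\theta}$ is smooth in $\theta$.

Given $V$, the panel score is the conditional expectation of the score of the complete path on $[0,t_T]$. The block of the latter belonging to edge $e$ is $(N_e-q_eL_e)(1,Z^\top)^\top$. Here $q_e$ is the intensity, $N_e$ counts jumps along $e$, and $L_e$ is the time spent in its origin. The compensated count has conditional variance $E(N_e\mid V)\le q_et_T$. The trace of the conditional information is therefore at most
\[
(1+\|Z\|^2)\,t_T\sum_eq_e(Z;\theta).
\]
By \eqref{eq:moment} and dominated convergence, $I(\theta)$ is finite and continuous. A model with continuously differentiable root density and finite continuous information is differentiable in quadratic mean \citep[Lemma~7.6]{vdv}. Integrating the derivative of $\sqrt{p_\theta}$ along segments in the convex hull of $\Theta$ gives the Lipschitz bound.

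(b) Equality of laws implies equality of expectations. Equality of expectations over $\mathcal F$ implies that the finite measures $P_{rs}\,d\mu_r$ agree under the two parameters. Summing over $s$ shows that the measures $\mu_r$ agree. Hence the functions $P_{rs}$ agree $\mu_r$-almost everywhere and, by continuity, on the support of $\mu_r$. This in turn makes every factor of the two densities agree almost surely.

(c) The summands of the score are martingale differences given $V$, so
\[
v^\top I(\theta)v=\sum_r\int\sum_{s:P_{rs}>0}\frac{(v^\top\nabla_\theta P_{rs})^2}{P_{rs}}\,d\mu_r.
\]
The claim follows by continuity, since structural zeros have zero derivative.

(d) The last identity shows that each summand of the score is square integrable. Truncate the coordinates of $\nabla_\theta\log P_{rs}$ to $[-a,a]$, and set them to zero at structural zeros. This gives members of $\mathcal F$ converging to the score in $L^2(P_\theta)$ as $a\to\infty$.

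For $F\in\mathcal F$, we have $F^{(m)}\to F$ almost surely and boundedly. Thus $E_\theta|F^{(m)}-F|^2\to0$ for each $\theta$. By (a), these functions of $\theta$ have a common Lipschitz constant, so the convergence is uniform on $\Theta$. \qed

\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

Cover the simple points by countably many balls on which the eigenvalues are labelled analytically. There are countably many choices of ball, $r$, $s$ and $k$. For the first assertion, it therefore suffices to treat the case where $\sum_jk_j(\Gamma_j)_{rs}$ vanishes on a whole ball. Fix $x$ in that ball.

\emph{Removing the row-sum constraints.} Let $\mathcal M$ be the space of $W\times W$ matrices with arbitrary diagonal and off-diagonal support in $\Ed$. Put $u=Q_W\one$. The matrix $Q_W-\diag(u)$ is a generator with one closed class, since every state of $W$ reaches $s$ within $W$. Its zero eigenvalue is algebraically simple. For real $M\in\mathcal M$ near $Q_W$, the matrix $M-\diag(u)$ thus has a real eigenpair $(\gamma,y)$ near $(0,\one)$. The Doob transform
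\[
\diag(y)^{-1}M\diag(y)-\gamma\Id
\]
has row sums $u$ and positive entries on the edges within $W$. It equals $Q[x']_W$ for some $x'$ near $x$, obtained by changing only those edges.

This transformation multiplies the $(r,s)$ entry of every spectral projection by $y_s/y_r$. Consequently
\begin{equation}\label{eq:relation}
\sum_\lambda k_\lambda\,\Gamma_\lambda(M)_{rs}=0
\end{equation}
for all real $M\in\mathcal M$ near $Q_W$. Here each eigenvalue $\lambda$ of $M$ inherits the coefficient of the nearby eigenvalue of $Q_W$.

\emph{Continuation to a diagonal matrix.} By analyticity, \eqref{eq:relation} also holds for nearby complex $M$. The complex matrices in $\mathcal M$ with distinct eigenvalues form the complement of the zero set of a nonzero polynomial, which is path connected. Continue the eigenvalues, the projections and \eqref{eq:relation} along a path in this set to a diagonal matrix. Near the endpoint, the eigenvalues are indexed by $v\in W$. Their coefficients $\kappa_v$ are a permutation of the original ones.

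Write $M=\diag(a)+A$, with $A$ small and off-diagonal. On small circles around the $a_v$, the Neumann series gives
\[
\{(\xi\Id-M)^{-1}\}_{rs}
=\sum_{r=v_0\to\dots\to v_l=s}\ \prod_{i=1}^lA_{v_{i-1}v_i}\prod_{i=0}^l(\xi-a_{v_i})^{-1},
\]
where the sum is over walks in the graph. The projections are the contour integrals of the resolvent around these circles. Walks that give the same monomial in $A$ visit each state $w$ the same number $\nu_w$ of times. Comparing coefficients in \eqref{eq:relation} shows that, for every walk from $r$ to $s$,
\begin{equation}\label{eq:res}
\sum_{v\in W}\kappa_v\operatorname*{Res}_{\xi=a_v}\prod_{w\in W}(\xi-a_w)^{-\nu_w}=0.
\end{equation}
This is an identity of rational functions of $a$.

\emph{Equality of the coefficients.} Take $v\in W\setminus\{r\}$ and a walk from $r$ to $s$ through $v$. Let $a_v\to a_r$, keeping the other coordinates fixed and distinct. The residues at the other points stay bounded. So does the sum of the residues at $a_r$ and $a_v$, because it is an integral around a fixed circle. The residue at $a_v$ alone is asymptotic to
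\[
\binom{-\nu_r}{\nu_v-1}(a_v-a_r)^{1-\nu_r-\nu_v}\prod_{w\ne r,v}(a_r-a_w)^{-\nu_w},
\]
which is unbounded since $\nu_r,\nu_v\ge1$. Thus \eqref{eq:res} forces $\kappa_v=\kappa_r$. This proves the first assertion.

For the second, if $|W|\ge2$, apply the first assertion to the indicator vector of $j$. If $|W|=1$, then $r=s$ and $(\Gamma_j)_{rr}=1$. \qed

\end{document}
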